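# Sharp Limits on Spurious Fairness in High-Dimensional Fair PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

MMD-based fair PCA looks for a projection on which the samples of two protected groups have the same distribution. We determine how far the populations can then differ when the dimension $p$ is proportional to the group sizes $n_0,n_1$. Assume only that one-dimensional marginals have bounded fourth moments. We prove that, in all directions simultaneously, the 1-Wasserstein gap between the populations differs from the gap between the samples by at most $\sqrt{p(a_0^2/n_0+a_1^2/n_1)}+o(1)$. Here $a_0^2,a_1^2$ are the group variances in that direction. The leading constant is optimal. If quadratic forms also concentrate, as for log-concave groups, the same quantity bounds the population 2-Wasserstein gap in every empirically fair direction. For such groups with proportional covariances and any fixed target dimension, we find the exact sample size below which fair PCA becomes approximately feasible although no projection is fair. For spherical Gaussian groups we also compute its global optimum.

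## 1 Introduction

Fair PCA aims at a low-dimensional representation that reveals nothing about a protected attribute. Olfat and Aswani (2019) matched the projected means and covariances of the two groups. Lee et al. (2022) proposed MbF-PCA, which matches the entire projected distributions through the maximum mean discrepancy (MMD). They assumed that a fair projection exists, expecting this to be mild in high dimensions, and left the asymptotic statistics of the method open.

Their statistical justification is the dimension-free consistency of the empirical MMD. That property concerns a projection fixed in advance. Fair PCA chooses its projection from the data, so it may match the samples by exploiting noise. One would expect the size of this effect to depend on the shape of the distributions, and to be larger for distribution matching than for mean matching. We show that, measured in the 1-Wasserstein distance, its sharp bound depends only on the variances and is the same as for means.

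Our contributions, all for $p/n_s\to\gamma_s\in(0,\infty)$, are the following.

- Under a fourth-moment bound alone, we bound the distortion of all one-dimensional projections with the optimal constant. This gives an explicit generalization bound for MbF-PCA in every target dimension. For isotropic data, it shows that the max-sliced 1-Wasserstein distance between sample and population converges to $\sqrt{\gamma_s}$. To our knowledge, this limit was known only for Gaussian data (Section 3).
- Suppose also that quadratic forms concentrate and that the groups have well-conditioned covariances $\Sigma$ and $\rho^2\Sigma$ with $\rho>1$. No projection is then fair. For every fixed target dimension, the smallest training MMD nevertheless has a sharp transition at $(\rho-1)^2=\gamma_0+\gamma_1\rho^2$. For example, ten samples per feature in each group can hide a variance ratio of $2.5$ (Section 4).
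- For spherical Gaussian groups and small fairness tolerance, we compute the global optimum of MbF-PCA. Beyond a second threshold, a positive share of the explained variance comes from a vanishing fraction of the individuals (Section 4).

The main tool is a reduction to Gaussian mixtures that assumes no independence of coordinates, no concentration and no central limit theorem for the data (Lemma 4).

## 2 Preliminaries

### 2.1 Notations

Group $s\in\{0,1\}$ has law $P_s$ on $\mathbb R^p$ and covariance $\Sigma_s$. We observe $n_s$ samples from it, all independent. Throughout, $p\to\infty$ and $p/n_s\to\gamma_s\in(0,\infty)$, and the laws may change with $p$. "With high probability" (w.h.p.) means with probability tending to one.

For a unit vector $v$, let $Q_s^v$ and $\hat Q_s^v$ be the population and empirical laws of $v\cdot x$ in group $s$. Put

$$a_s(v)^2=v^\top\Sigma_sv,\qquad \Gamma(v)=\sqrt{\gamma_0a_0(v)^2+\gamma_1a_1(v)^2}.$$

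We write $W_q$ for the $q$-Wasserstein distance and $St(p,d)$ for the set of $p\times d$ matrices with orthonormal columns.

### 2.2 MMD-based fair PCA

For $V\in St(p,d)$, let $\varphi_s$ be the characteristic function of $V^\top x$ in group $s$. The MMD for the RBF kernel of bandwidth $\sigma$ satisfies

$$\Delta(V)^2=\mathbb E\,|\varphi_0(\omega)-\varphi_1(\omega)|^2,\qquad \omega\sim N(0,\sigma^{-2}I_d).\tag{1}$$

Its empirical version is $\hat\Delta(V)$. With $\hat\Sigma$ the pooled sample covariance and $\tau$ a tolerance, MbF-PCA is

$$\max_{V\in St(p,d)}\operatorname{tr}(V^\top\hat\Sigma V)\quad\text{subject to}\quad\hat\Delta(V)^2\le\tau.\tag{2}$$

### 2.3 Assumptions

**Assumption 1.** There is a constant $L\ge1$ such that, in both groups, $\mathbb E(v\cdot x)^4\le L$ for all unit $v$.

**Assumption 2** (used only where stated). In both groups, $\sup_{\|A\|_F=1}\operatorname{Var}(x^\top Ax)=o(p)$.

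Both assumptions hold for centered vectors whose coordinates are independent with bounded fourth moments. They also hold for log-concave laws with bounded mean and covariance norms, where the supremum is in fact bounded (Letwin 2026). Assumption 1 alone allows arbitrary mixtures, atoms and dependence between coordinates.

## 3 Statistical properties of optimized projections

The next definition describes the displacements that a sample can produce. The two groups share one budget.

**Definition 1.** Let $Q_0,Q_1$ be laws on $\mathbb R$ with standard deviations $a_0,a_1$, and let $q\in\{1,2\}$. The set $\mathcal K_q(Q_0,Q_1)$ consists of the pairs of laws of $Y_s+a_sD_s$, where $Y_s\sim Q_s$, the variable $D_s$ may depend on $Y_s$ arbitrarily, and

$$\|D_0\|_{L^q}^2/\gamma_0+\|D_1\|_{L^q}^2/\gamma_1\le1.$$

The distance between two pairs of laws is the sum of the two $W_1$ distances.

**Theorem 1.** *Let Assumption 1 hold and fix $\varepsilon>0$.*

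*(A) W.h.p., for every unit $v$, the pair $(\hat Q_0^v,\hat Q_1^v)$ is within $\varepsilon$ of $\mathcal K_1(Q_0^v,Q_1^v)$.*

*(B) If Assumption 2 also holds, the same is true with $\mathcal K_2$ in place of $\mathcal K_1$.*

All proofs are in the supplementary material. Since the theorem is uniform in $v$, it applies to the output of any algorithm.

**Corollary 1.** *Let Assumption 1 hold and fix $\varepsilon>0$.*

*(A) W.h.p., every unit $v$ satisfies*
$$\big|W_1(Q_0^v,Q_1^v)-W_1(\hat Q_0^v,\hat Q_1^v)\big|\le\Gamma(v)+\varepsilon.$$

*(B) W.h.p., for all $d$, all $\sigma$ and all $V\in St(p,d)$,*
$$|\Delta(V)-\hat\Delta(V)|\le\frac1\sigma\Big(\sqrt{\gamma_0\operatorname{tr}V^\top\Sigma_0V+\gamma_1\operatorname{tr}V^\top\Sigma_1V}+\varepsilon\sqrt d\Big).$$

*(C) Let Assumption 2 also hold, and fix $d$ and $\sigma$. There is $\tau>0$ such that, w.h.p., every $V$ feasible for (2) satisfies $W_2(Q_0^v,Q_1^v)\le\Gamma(v)+\varepsilon$ for all unit $v$ in its column span.*

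By Kantorovich duality, (A) controls the demographic parity gap of every 1-Lipschitz function of a linear score. The quantity $\Gamma(v)$ is $\sqrt p$ times the standard error of a difference of two means. Thus Scheffé's simultaneous bound for means extends to whole distributions with the same constant.

**Corollary 2.** *Let Assumption 1 hold and let $\Sigma_s=a_s^2I$ for fixed $a_s\ge0$. Then, in probability,*
$$\sup_{|v|=1}\big[W_1(\hat Q_0^v,Q_0^v)+W_1(\hat Q_1^v,Q_1^v)\big]\to\sqrt{\gamma_0a_0^2+\gamma_1a_1^2}.$$

Taking $P_1$ to be a point mass gives the one-sample limit $\sqrt{\gamma_0}$ for isotropic data.

**Remark 1.** The constant in Corollary 1(A) is optimal even when the training gap vanishes. Take $P_0=N(0,I)$ and $P_1=N(Ke_1,I)$, and let $\omega$ be the error in the sample mean difference. Then $|\omega|\to\Gamma=\sqrt{\gamma_0+\gamma_1}$. The direction $v\propto\Gamma e_1-K\omega/\Gamma$ asymptotically equalizes the sample means and is independent of the centered samples. Its training gap therefore tends to zero. Its population gap tends to $K\Gamma/\sqrt{K^2+\Gamma^2}$, which approaches $\Gamma$ as $K$ grows.

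## 4 Feasibility and optimal value of MbF-PCA

In this section $d$, $\sigma$ and $\rho>1$ are fixed.

**Theorem 2.** *Suppose that in group $s$ we have $x=\mu_s+\rho^s\Sigma^{1/2}z$, where $|\mu_s|\le L$ and $L^{-1}I\preceq\Sigma\preceq LI$. Suppose that $z$ is centered and isotropic and satisfies Assumptions 1 and 2; its law may depend on the group. Then $\min_V\Delta(V)$ is bounded away from zero. Moreover:*

*(A) If $(\rho-1)^2<\gamma_0+\gamma_1\rho^2$, then $\min_V\hat\Delta(V)\to0$ in probability.*

*(B) If $(\rho-1)^2>\gamma_0+\gamma_1\rho^2$, there is $\tau>0$ for which (2) is infeasible w.h.p.*

High dimension thus does make the constraint easier to satisfy, but it can do so entirely by overfitting. The threshold depends neither on $d$ nor on the shapes of the groups.

**Remark 2.** Assumption 2 cannot be dropped from Theorem 2(B) or Corollary 1(C). Start with centered Gaussian groups and replace each sample by $0$ with probability $1/2$. Part (A), applied to the nonzero samples, makes the training MMD vanish whenever $(\rho-1)^2<2(\gamma_0+\gamma_1\rho^2)$.

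To describe the optimum, define

$$\chi(b)=\frac{(b-1)^2}{\gamma_0}+\frac{(b/\rho-1)^2}{\gamma_1},\qquad\gamma=\frac{\gamma_0\gamma_1}{\gamma_0+\gamma_1}.$$

The minimum of $\chi$ is $(\rho-1)^2/(\gamma_0+\gamma_1\rho^2)$, and it is attained in $(1,\rho)$.

**Theorem 3.** *Let $P_s=N(0,\rho^{2s}I)$ and $(\rho-1)^2<\gamma_0+\gamma_1\rho^2$. For every $\varepsilon>0$ and every sufficiently small fixed $\tau>0$, the value of (2) divided by $d$ is w.h.p. within $\varepsilon$ of*
$$\max_{b\ge0,\ \chi(b)\le1}\ \big\{b^2+\gamma\rho^2(1-\chi(b))\big\}.\tag{3}$$

The proof identifies both terms. The first is the second moment of the common limiting law of the two projected samples. The second is variance carried by $o(n_1)$ individuals, which a bounded kernel does not detect.

The objective in (3) is strictly concave, with unconstrained maximizer $b^\circ=\rho(\gamma_1\rho+\gamma_0)/(\gamma_1(\rho^2-1))$. The second term is therefore positive at the optimum exactly when $\chi(b^\circ)<1$. For $\rho=3$ and $\gamma_0=\gamma_1$, spurious fairness begins at $\gamma_0=0.4$, and this concentration on a few individuals begins at $\gamma_0=0.5$.

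## 5 Related Work

### 5.1 Fair PCA

Kleindessner et al. (2023) solve mean-matching fair PCA in closed form and observe that covariance matching can be infeasible. Lee et al. (2023) give sample bounds for a relaxation that removes a few unfair directions. Neither treats distribution matching with $p$ proportional to the sample size. Balancing reconstruction errors (Samadi et al. 2018) is a different problem.

### 5.2 Projections of high-dimensional samples

Bickel, Kur and Nadler (2018) showed that Gaussian samples have spurious non-Gaussian projections. The closest result to ours is due to Montanari and Zhou (2022). For one standard Gaussian sample, they show that the attainable one-dimensional projections have $W_2$ radius $\sqrt{p/n}$. Lemma 5 extends their use of Gordon's inequality to several covariances. Zhou et al. (2022) also obtain sharp Lipschitz generalization bounds for Gaussian features.

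For general distributions, Bartl and Mendelson (2022) and Boedihardjo (2024) give non-asymptotic rates for max-sliced Wasserstein distances, without the limiting constant. The boundary in Theorem 2 is the spectral edge found by Wachter (1980) for a pair of sample covariance matrices. The construction in Section D uses the resolvent calculation of Silverstein and Bai (1995).

### 5.3 Universality

Montanari and Saeed (2022) replace data by Gaussian data on parameter sets where a central limit theorem is assumed. Dandi et al. (2023) treat mixtures, and Wen et al. (2025) retain a non-Gaussian component in a random-features model. Our replacement step follows this line, including its polynomial approximation of the free energy. The new step is to derive the required central limit property from fourth moments alone. It uses Gaussian-channel decompositions (Eldan 2020; El Alaoui and Montanari 2022), the width of a set of gradients (Eldan 2018), and the energy increment of Frieze and Kannan (1999).

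## 6 Conclusion and Future Works

Under a fourth-moment bound, the 1-Wasserstein unfairness that a sample can hide in a direction $v$ is asymptotically at most $\Gamma(v)$, and the constant is optimal. Our arguments use compactness and give no useful rate for the $o(1)$ terms. We do not claim that the constant in the MMD bound of Corollary 1(B) is optimal. The exact feasibility threshold for non-proportional covariances, and the optimum beyond spherical Gaussians, remain open.

---

# Supplementary Material

## A Theoretical Minimum

Assumption 1 gives $\|\mathbb Exx^\top\|\le\sqrt L$ and $\mathbb E|x|^4\le Lp^2$. We use the following known facts; for (F1) and (F2), see Ledoux and Talagrand (1991).

**(F1) Symmetrization and contraction.** For i.i.d. vectors,
$$\mathbb E\sup_{|v|\le1}\frac1n\sum_i|x_i\cdot v|\le\sup_{|v|\le1}\mathbb E|x\cdot v|+4\sqrt{\mathbb E|x|^2/n}.$$

**(F2) Sudakov's inequality.** Let $u$ be uniform on the unit sphere of $\mathbb R^p$. A set $\mathcal R$ contains a $\beta$-net of size at most $\exp\big(Cp\beta^{-2}(\mathbb E\sup_{w\in\mathcal R}u\cdot w)^2\big)$.

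**(F3) Gaussian channels** (see El Alaoui and Montanari 2022). Let $Y=\sqrt t\,U+\Xi$, with $U$ bounded and $\Xi$ an independent standard Gaussian. Put $\Omega=\operatorname{Cov}(U\mid Y)$. Then
$$\nabla_Y\mathbb E[U\mid Y]=\sqrt t\,\Omega,\qquad\frac{d}{dt}\mathbb E\operatorname{tr}\Omega=-\mathbb E\|\Omega\|_F^2,\qquad I(U;Y)\le\frac t2\mathbb E|U|^2.$$

**(F4) Gordon (1985).** Let $X_{ij}$ and $X'_{ij}$ be centered Gaussian arrays with equal covariances within each row. Suppose that $\mathbb EX_{ij}X_{kl}\ge\mathbb EX'_{ij}X'_{kl}$ for $i\ne k$. Then, for all constants $c_{ij}$,
$$\mathbb E\max_i\min_j(X_{ij}+c_{ij})\le\mathbb E\max_i\min_j(X'_{ij}+c_{ij}).$$

**(F5) Tikhomirov (2018).** Take $n\ge2p$ i.i.d. centered isotropic vectors satisfying Assumption 1. With probability at least $1-1/p$,
$$\Big\|\frac1n\sum_ix_ix_i^\top\Big\|\le C(L)\big(1+\max_i|x_i|^2/n\big).$$

We also record two properties of $\mathcal K_q(Q_0,Q_1)$. It equals
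$$\Big\{(R_0,R_1):\sum_s\frac{W_q(R_s,Q_s)^2}{\gamma_sa_s^2}\le1\Big\},$$
with $0/0=0$, so it is convex and weakly compact. By gluing couplings in Definition 1, it moves by at most $C\sum_sW_2(Q_s,Q_s')$ in Hausdorff distance when each $Q_s$ is replaced by $Q_s'$.

## B Gaussian Surrogates

In this section $x$ is one random vector satisfying Assumption 1 and $|x|^2\le Mp$, for a constant $M$. We write $x'$ for an independent copy.

### B.1 Finitely many types

**Lemma 1.** *For every $\eta>0$ there is a function $T=T(x)$, taking at most $m(\eta,L,M)$ values, such that*
$$\mathbb E\operatorname{Var}(x^\top Ax\mid T)\le\eta p\|A\|_F^2\quad\text{for all }A.\tag{4}$$

*Proof.* The operator $A\mapsto\mathbb E[(x^\top Ax)xx^\top]$ is positive semidefinite. Its squared Hilbert–Schmidt norm is $\mathbb E(x\cdot x')^4\le L^2p^2$. Hence at most $4L^2/\eta^2$ of its eigenvalues $\lambda_j$ exceed $\eta p/2$. Let $A_j$ be the corresponding orthonormal eigenmatrices.

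The eigenvalue equation and Cauchy–Schwarz give $\|A_j\|\le\sqrt{L/\lambda_j}$. So the vector $(x^\top A_jx/\sqrt p)_j$ has bounded dimension and bounded norm. Partition its range into boundedly many sets of diameter at most $\sqrt{\eta/2}$, and let $T$ name the set containing it.

Write $A=A'+A''$, with $A'$ in the span of the $A_j$ and $A''$ orthogonal to it. The expected conditional variances of the two parts are at most $\frac{\eta p}2\|A'\|_F^2$ and $\frac{\eta p}2\|A''\|_F^2$. This gives (4). ∎

We call $T$ the *type* and put $S_T=\mathbb E[xx^\top\mid T]$. Under Assumption 2, a constant $T$ satisfies (4) for large $p$, and we then make this choice.

### B.2 A conditional central limit theorem

The next lemma shows that a weak observation of an arbitrary random pair of vectors makes their projections on $x$ satisfy the Gaussian integration-by-parts identity.

**Lemma 2.** *Fix $K,\delta>0$. Let $U=(u,v)$ be a random $p\times2$ matrix with $\|U\|_F\le K$. Let $J$ take finitely many values, with $(U,J)$ independent of $x$. Put $Y=\sqrt t\,U+\Xi$, where $\Xi$ is an independent standard Gaussian matrix, and define*
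$$\bar U=(\bar u,\bar v)=\mathbb E[U\mid Y,J],\qquad\Omega_{uv}=\operatorname{Cov}(u,v\mid Y,J).$$
*There is $t\in[\delta p,2\delta p]$ such that $\mathbb E\|\Omega_{uv}\|_F^2\le K^2/(\delta p)$ and*
$$\mathbb E\Big|\mathbb E\big[\big((u-\bar u)\cdot x-i\,x^\top\Omega_{uv}x\big)e^{iv\cdot x}\ \big|\ Y,J,x\big]\Big|\to0.\tag{5}$$

*Proof.* Apply (F3) conditionally on $J$. Since $0\le\mathbb E\operatorname{tr}\Omega\le K^2$, some $t\in[\delta p,2\delta p]$ has $\mathbb E\|\Omega\|_F^2\le K^2/(\delta p)$. For this $t$,
$$\mathbb E\|\nabla_Y\bar U\|_F^2\le2K^2.\tag{6}$$
We may assume $|x|^2\ge p$, by appending $p$ independent signs to $x$ and $p$ zero rows to $U$. This changes $L$ and $M$ by constant factors and leaves (5) unchanged.

*Step 1: the posterior mean is almost affine along $x$.* Put $e=x/|x|$ and $\xi=\Xi^\top e\in\mathbb R^2$. For fixed $x$, let $\Pi_x$ be the orthogonal projection in $L^2(\Xi)$ onto the Hermite components of degree at least two in $\xi$. We claim that
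$$\mathbb E\,|\Pi_x(\bar U^\top x)|^2\to0.\tag{7}$$

For fixed $(U,J)$, regard $\bar U$ as a function of $\Xi$. Split it as $F+F'$, where $F$ collects the Hermite components of total degree at most $k$. Neither part depends on $x$. By (6), $\mathbb E\|F'\|_F^2\le2K^2/k$. Hence $\mathbb E|F'^\top x|^2\le C/k$.

For the low-degree part, the Hermite expansion gives
$$\mathbb E|\Pi_x(F^\top x)|^2\le\mathbb E\|\nabla_\xi^2(F^\top x)\|_F^2,\qquad\mathbb E\|\nabla_\Xi^2F\|_F^2\le k^2K^2.$$
Each entry of $\nabla_\xi^2(F^\top x)$ equals $\langle B,x^{\otimes3}\rangle/|x|^2$ for a three-tensor block $B$ of $\nabla^2_\Xi F$. The Schur test for the kernel $(x\cdot x')^3$ gives
$$\mathbb E_x\langle B,x^{\otimes3}\rangle^2\le\|B\|_F^2\sup_x\mathbb E_{x'}|x\cdot x'|^3\le Cp^{3/2}\|B\|_F^2.$$
The left side of (7) is therefore at most $C/k+Ck^2p^{-1/2}$. Since $k$ is arbitrary, (7) follows.

*Step 2: an affine posterior mean forces a Gaussian prior.* Let $\pi$ be the conditional law of $\theta=U^\top x\in\mathbb R^2$ given $J$, $x$ and $(I-ee^\top)Y$. The remaining observation is $Y^\top e=r\theta+\xi$. Here $r=\sqrt t/|x|$ lies in a fixed compact subset of $(0,\infty)$, and $\xi$ is independent of $\theta$ and of the conditioning variables.

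Let $\mu_{\pi,r}(y)$ be the posterior mean in this two-dimensional channel, and define
$$\alpha(\pi,r)=\int\min_{\ell\text{ affine}}\mathbb E_\xi|\mu_{\pi,r}(r\theta+\xi)-\ell(\xi)|^2\,\pi(d\theta).$$
Then (7) says that $\mathbb E\alpha(\pi,r)\to0$. The left side of (5) is $\mathbb E\alpha'(\pi,r)$, where
$$\alpha'(\pi,r)=\mathbb E_y\big|\operatorname{Cov}(\theta_1,e^{i\theta_2}\mid y)-i\operatorname{Cov}(\theta_1,\theta_2\mid y)\,\mathbb E[e^{i\theta_2}\mid y]\big|$$
and covariances are taken without complex conjugation.

Consider a deterministic sequence with bounded fourth moments such that $\pi_j\to\pi$ weakly, $r_j\to r$ and $\alpha(\pi_j,r_j)\to0$. All posterior expectations above converge locally uniformly in $y$. There is a bounded sequence of points $\theta$ at which the integrand of $\alpha$ tends to zero. So $\mu_{\pi,r}$ is an $L^2$ limit of affine functions on every ball, and hence is affine.

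If $f$ is the density of $r\theta+\xi$, then $\nabla\log f(y)=r\mu_{\pi,r}(y)-y$. Thus $f$ is Gaussian. Dividing characteristic functions shows that $\pi$ is Gaussian, possibly degenerate. Its posteriors are then Gaussian, so $\alpha'(\pi,r)=0$. Uniform integrability gives $\alpha'(\pi_j,r_j)\to0$.

By compactness, small $\alpha$ therefore forces small $\alpha'$ on each set $\{\int|\theta|^4d\pi\le B\}$. Our random $\pi$ satisfies $\mathbb E\int|\theta|^4d\pi\le C$, and always $\alpha'\le C(1+\int|\theta|^2d\pi)$. Letting $B\to\infty$ proves (5). ∎

### B.3 The Stein defects have small width

Define
$$R_T(v)=\mathbb E[(x-iS_Tv)e^{iv\cdot x}\mid T],\qquad\mathcal R=\{\operatorname{Re}\mathbb E[\phi(T)R_T(v)]:|v|\le K,\ |\phi|\le1\},$$
where $\phi$ ranges over complex functions of the type. In the rest of this section, $C$ depends only on $K$ and $L$. The set $\mathcal R$ is symmetric, and its elements have norm at most $C$.

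**Lemma 3.** *Let $T$ be as in Lemma 1, with $\eta<1$, and let $u$ be uniform on the unit sphere. For large $p$,*
$$\mathbb E\sup_{w\in\mathcal R}u\cdot w\le C\eta^{1/4}.$$

*Proof.* Choose maximizers $(v,\phi)$ as measurable functions of $u$. With $x$ independent of $u$, we must bound
$$\operatorname{Re}\mathbb E\big[\phi(T)\,(u\cdot x-i\,u^\top S_Tv)\,e^{iv\cdot x}\big].\tag{8}$$
Put $\delta=\sqrt\eta$. Let $J$ record the numbers $\phi(T)$ and $u^\top S_Tv$, for every value of $T$, to accuracy $\delta$. Since $\|S_T\|\le Mp$, the entropy of $J$ is $O(\log p)$. Apply Lemma 2 to $U=(u,v)$.

We have $\mathbb Ee^{w\cdot u}\le e^{|w|^2/(2p)}$ for all $w$. The variational formula for relative entropy and (F3) give
$$\mathbb E|\bar u|^2\le\frac2p\,I(u;Y,J)\le C\delta+o(1).$$

We now make four replacements in (8). Each stated cost holds up to $o(1)$.

1. Replace $\phi$ by the value recorded in $J$. This costs $C\delta$.
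2. Replace $u\cdot x$ by $(u-\bar u)\cdot x$. This costs $C\sqrt\delta$.
3. Replace $u^\top S_Tv$ by $\operatorname{tr}(S_T\Omega_{uv})=\mathbb E[u^\top S_Tv\mid Y,J,T]-\bar u^\top S_T\bar v$. This costs $C\sqrt\delta$, by the choice of $J$ and because $\mathbb E_T|\bar u^\top S_T\bar v|\le\sqrt L|\bar u||\bar v|$.
4. Replace $\operatorname{tr}(S_T\Omega_{uv})$ by $x^\top\Omega_{uv}x$. Since $\Omega_{uv}$ is independent of $x$, this costs $C\sqrt{\eta/\delta}$ by (4).

The resulting expression tends to zero by (5). ∎

### B.4 Covering the sphere

Given $x$, let $g$ have law $N(0,S_{T(x)})$.

**Lemma 4.** *Fix $k$ and $\varepsilon>0$. For large $p$, there are a type function $T$ with boundedly many values and a partition of the unit sphere into at most $e^{\varepsilon p}$ cells with the following property. Each cell has a vector $h$ with $|h|\le1$, called its head, such that for all $v,v_1,\dots,v_k$ in the cell:*

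*(A) the laws of $(v_j\cdot x)_{j\le k}$ and $(h\cdot x+(v_j-h)\cdot g)_{j\le k}$ are within $\varepsilon$ in $W_1$;*

*(B) $\mathbb E((v-h)\cdot x)^2\le\operatorname{Var}(v\cdot x)+\varepsilon$.*

*Under Assumption 2, $T$ can be taken constant.*

*Proof.* We choose $K$ large, then $\beta$ small, then $\eta$ small. By Lemma 3 and (F2), $\mathcal R$ contains a $\beta$-net $\mathcal D$ with $\log|\mathcal D|\le C\sqrt\eta\,p/\beta^2$.

*Heads.* Given a unit $v$, start from the subspace $E=\{0\}$. Let $h$ be the point nearest to the projection $P_Ev$ in a fixed finite $\beta$-net of the unit ball of $E$. Consider the vectors
$$w\in\mathcal D\cup\{\mathbb E[\phi(T)S_T]h:\phi\text{ takes values }\pm1\}.$$
If one of them has $|w\cdot(v-P_Ev)|>\beta$, add it to $E$ and repeat.

All these vectors have norm at most $C$, so each step increases $|P_Ev|^2$ by at least $\beta^2/C^2$. The procedure stops within $C^2/\beta^2$ steps, and the final $h$ satisfies
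$$\sup_{|y|\le K}\mathbb E|(v-h)\cdot R_T(y)|\le C\beta,\qquad\mathbb E|(v-h)^\top S_Th|\le C\beta.\tag{9}$$
Each step has $|\mathcal D|+O(1)$ possible outcomes. The number of heads is thus at most $\exp(C\sqrt\eta\,p/\beta^4+O(1))$, which is at most $e^{\varepsilon p}$ for small $\eta$. Group the vectors $v$ by their head.

*Part (A).* Let $\sum_j|\xi_j|\le K/3$. Put
$$h'=\sum_j\xi_jh,\qquad z=\sum_j\xi_j(v_j-h),\qquad\varphi_T(t)=\mathbb E[e^{i(h'+tz)\cdot x}\mid T].$$
For $0\le t\le1$,
$$\varphi_T'(t)+t\,z^\top S_Tz\,\varphi_T(t)=i\,z\cdot R_T(h'+tz)-z^\top S_Th'\,\varphi_T(t).$$
By (9), the right side has expected modulus at most $C\beta$. Since $z^\top S_Tz\ge0$, solving this equation gives
$$\mathbb E\big|\varphi_T(1)-\varphi_T(0)e^{-z^\top S_Tz/2}\big|\le C\beta.$$
So the two joint characteristic functions differ by at most $C\beta$ at every such $\xi$. Both laws have bounded second moments. Lévy's continuity theorem and compactness give (A) for large $K$ and small $\beta$.

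*Part (B).* Taking $y=0$ in (9) gives $|\mathbb E(v-h)\cdot x|\le C\beta$. The second bound in (9) then gives $|\operatorname{Cov}((v-h)\cdot x,h\cdot x)|\le C\beta$. Expanding the variance of $h\cdot x+(v-h)\cdot x$ proves (B). ∎

## C Proof of Theorem 1 and Its Corollaries

### C.1 The Gaussian case

**Lemma 5.** *Fix $m$ and $\varepsilon>0$. For $T=1,\dots,m$, suppose that:*

- *$G_T$ are independent standard Gaussian $n_T\times p$ matrices, with $n_T\asymp p$;*
- *$\zeta_T\in\mathbb R^{n_T}$ is independent of the matrices and has i.i.d. entries with bounded fourth moment;*
- *$u_T:\mathbb R^p\to\mathbb R^p$ is affine and bounded on the unit sphere, uniformly in $p$.*

*Let $\ell_T(v)$ be the $W_2$ distance between the empirical law of the coordinates of $\zeta_T+G_Tu_T(v)$ and the law of one coordinate. W.h.p., for every unit $v$ there is $e\in\mathbb R_+^m$ with $|e|\le1$ and*
$$\ell_T(v)\le\sqrt{p/n_T}\,|u_T(v)|\,e_T+\varepsilon\quad\text{for all }T.$$

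*Proof.* Let $z$ and $\omega$ be independent standard Gaussian vectors. We first show that, for $c$-Lipschitz functions $F_v$,
$$\mathbb E\sup_vF_v(Gu(v))\le\mathbb E\sup_v\big[F_v(|u(v)|z)+c\,\omega\cdot u(v)\big].\tag{10}$$
By scaling, take $c=1$. Write
$$F_v(y)=\sup_{y'}\min_{|\theta|=1}\big[F_v(y')+\theta\cdot(y-y')\big].$$
With rows $(v,y')$ and columns $\theta$, compare $\theta^\top Gu+|u|z_0$, where $z_0$ is an independent standard normal, with $|u|\,\theta\cdot z+\omega\cdot u$. Their covariances differ by
$$(1-\theta\cdot\theta')(|u||u'|-u\cdot u')\ge0,$$
which vanishes within a row. Apply (F4) through finite approximations, and remove $z_0$ by Jensen's inequality. This proves (10).

Now fix $c\in\mathbb R_+^m$ and put $w(v)=(c_Tu_T(v))_T$. Consider
$$\Phi_c=\sup_v\Big[\sum_Tc_T\sqrt{n_T}\,\ell_T(v)-\sqrt p\,|w(v)|\Big].$$
The function $\sqrt{n_T}\,\ell_T(v)$ is 1-Lipschitz in $G_Tu_T(v)$. Condition on the $\zeta_T$ and apply (10) to each matrix in turn. This produces two kinds of terms.

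- The new distances are those of the i.i.d. samples $\zeta_T+|u_T(v)|z_T$. They depend on $v$ only through a bounded scalar, so they tend to zero uniformly, in expectation.
- The linear terms add up to $\omega\cdot w(v)$. All $w(v)$ lie in one subspace of dimension at most $p+1$, so $\mathbb E\sup_v[\omega\cdot w(v)-\sqrt p\,|w(v)|]\le O(1)$.

Since $\Phi_c$ is $O(1)$-Lipschitz in the matrices, Gaussian concentration gives $\Phi_c\le o_{\mathbb P}(\sqrt p)$. The distances $\ell_T(v)$ are uniformly bounded w.h.p., so a finite net extends this to all $c\ge0$ with $|c|\le1$.

Finally, $c\mapsto|w(v)|$ is the support function of the ellipsoid $\{(|u_T(v)|e_T)_T:|e|\le1\}$. Separation from the downward closure of this ellipsoid gives the claim. ∎

### C.2 Replacing the samples

Let $q=1$, or let $q=2$ if Assumption 2 holds.

**Proposition 1.** *Fix bounded Lipschitz functions $f_0,f_1$ and $\varepsilon>0$. Let $\Psi(v)$ be the maximum of $\sum_s\int f_s\,dR_s$ over $\mathcal K_q(Q_0^v,Q_1^v)$. W.h.p., for every unit $v$,*
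$$H(v):=\sum_s\int f_s\,d\hat Q_s^v-\Psi(v)\le\varepsilon.$$

*Proof.* It suffices to prove a bound $C\varepsilon$, where $C$ depends only on $f_s$, $\gamma_s$ and $L$.

*Truncation.* Replace $x$ by $x\mathbf 1\{|x|^2\le Mp\}$. This changes a fraction at most $L/M^2+o(1)$ of the samples, and it moves each $Q_s^v$ by at most $\sqrt{L/M}$ in $W_2$. For large $M$, it therefore changes $H$ by at most $\varepsilon$. Assumption 2 survives, because the removed event then has probability $o(1)$ and $(\mathbb Ex^\top Ax)^2\le Lp\|A\|_F^2$.

*Cells.* Apply Lemma 4 to each group, with parameters $k$ and $\varepsilon'$ chosen below. Intersecting the two partitions gives at most $e^{2\varepsilon'p}$ cells. Fix a cell $\mathcal V$, with heads $h_0,h_1$. Define $\tilde H$ like $H$, but replace each score $v\cdot x_i$ in group $s$ by
$$h_s\cdot x_i+(v-h_s)\cdot g_i.$$

*Comparison.* We claim that
$$\mathbb E\sup_{\mathcal V}H\le\mathbb E\sup_{\mathcal V}\tilde H+C\varepsilon.\tag{11}$$
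Take an $\varepsilon$-net $\mathcal N\subset\mathcal V$ of size at most $(3/\varepsilon)^p$. By (F1) and the Lipschitz continuity of $\Psi$, restricting to $\mathcal N$ changes each side by at most $C\varepsilon$. With $\lambda=\varepsilon^{-1}\log(3/\varepsilon)$, replace the maximum by
$$\frac1{\lambda p}\log\sum_{v\in\mathcal N}e^{\lambda pH(v)}.$$
This costs at most $\varepsilon$.

Now exchange the samples for their surrogates one at a time. A sample from group $s$ with score $y(v)$ enters through
$$\frac1{\lambda p}\log\big\langle e^{\lambda(p/n_s)f_s(y(v))}\big\rangle,$$
where $\langle\cdot\rangle$ averages over a random probability measure on $\mathcal N$ that is independent of this sample. The argument of the logarithm lies in a fixed compact subset of $(0,\infty)$. Approximate the logarithm there within $\varepsilon$ by a polynomial, and let $k$ be its degree.

Each power of $\langle\cdot\rangle$ is an average of a bounded Lipschitz function of at most $k$ scores. For small $\varepsilon'$, Lemma 4(A) therefore bounds the expected effect of one exchange by $3\varepsilon/(\lambda p)$. Summing over the samples proves (11). The choices of $k$ and $\varepsilon'$ do not depend on the number of types.

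*The surrogate model.* Let each group have at most $m$ types, and let $\pi_T$ be the probability of type $T$ within its group. Types with $\pi_T<\varepsilon/m$ affect $\tilde H$ by at most $C\varepsilon+o_{\mathbb P}(1)$. Condition on the types of the samples. Apply Lemma 5 jointly to the remaining types of both groups, with shifts $h_s\cdot x_i$ and $u_T(v)=S_T^{1/2}(v-h_s)$.

Let $e_s^2$ be the sum of $e_T^2$ over the types of group $s$, so that $e_0^2+e_1^2\le1$. Mix the resulting couplings over the types, with no displacement on the discarded ones. The displacement in group $s$ has $L^1$ norm at most
$$\sum_T\sqrt{\gamma_s\pi_T}\,|u_T(v)|e_T+o(1)\le\sqrt{\gamma_s}\,e_s\sqrt{a_s(v)^2+\varepsilon'}+o(1),$$
by Cauchy–Schwarz and Lemma 4(B). Under Assumption 2 there is one type per group, and the same bound holds in $L^2$.

By Lemma 4(A), the surrogate population law is within $\varepsilon'$ of $Q_s^v$. Comparing with Definition 1, for small $\varepsilon'$ we obtain $\sup_{\mathcal V}\tilde H\le C\varepsilon$ w.h.p. Since $\tilde H$ is bounded, the same holds in expectation. Lemma 5 applies to every sequence of cells, so this bound is uniform over cells.

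*All cells.* One sample changes $\sup_{\mathcal V}H$ by at most $C/p$. By McDiarmid's inequality, this supremum exceeds its mean by $\varepsilon$ with probability at most $e^{-c\varepsilon^2p}$. Take $\varepsilon'<c\varepsilon^2/4$ and apply a union bound. ∎

### C.3 Proof of Theorem 1

We first show uniform integrability: for every $\varepsilon>0$,
$$\lim_{B\to\infty}\limsup_p\mathbb P\Big(\sup_{|v|=1}\int(|y|-B)_+\,d\hat Q_s^v>\varepsilon\Big)=0.\tag{12}$$
By (F1), the samples with $|x_i|^2>Mp$ contribute at most $C/\sqrt M$ in expectation.

The empirical second-moment matrix of the truncated samples has norm at most $C(M)$ w.h.p. To see this, multiply them by random signs, add an independent linear image of a sign vector to make the covariance $\sqrt L\,I$, and apply (F5) after rescaling. Add further samples if $n_s<2p$. The matrix of added signs has norm $O(\sqrt p)$ w.h.p. The truncated samples thus contribute at most $C(M)/B$, which proves (12).

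Suppose that the theorem fails with probability bounded below along a subsequence. Apply Proposition 1 to the countably many pairs of compactly supported piecewise linear functions with rational data. By (12) and a diagonal argument, we can select samples and violating directions $v_p$ such that:

- $\hat Q_s^{v_p}\to R_s$ in $W_1$;
- $Q_s^{v_p}\to Q_s$ in $W_2$, using the fourth-moment bound;
- for each of these pairs $f_0,f_1$, the value $\sum_s\int f_s\,dR_s$ is at most its maximum over $\mathcal K_q(Q_0,Q_1)$.

The set $\mathcal K_q(Q_0,Q_1)$ is convex and weakly compact, so separation shows that it contains $(R_0,R_1)$. By the continuity of $\mathcal K_q$, this contradicts the choice of $v_p$. ∎

### C.4 Proof of Corollaries 1 and 2

Theorem 1(A) and Cauchy–Schwarz give, w.h.p. and for all unit $v$,
$$W_1(\hat Q_0^v,Q_0^v)+W_1(\hat Q_1^v,Q_1^v)\le\Gamma(v)+\varepsilon.\tag{13}$$
Corollary 1(A) follows from the triangle inequality.

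For (B), inequality (13) bounds the sampling error of $\varphi_0(\omega)-\varphi_1(\omega)$ by $|\omega|\big(\Gamma(V\omega/|\omega|)+\varepsilon\big)$. Apply Minkowski's inequality in (1).

If (C) fails, select samples, matrices $V_j$ and violating directions $v_j$ with $\hat\Delta(V_j)\to0$, on which Theorem 1(B) holds with error tending to zero. That theorem makes the $d$-dimensional empirical laws tight. By (1), they have a common limit along a subsequence. Passing to a further subsequence, both $\hat Q_s^{v_j}$ converge weakly to one law $R$, and $Q_s^{v_j}\to Q_s$ in $W_2$. Then $(R,R)\in\mathcal K_2(Q_0,Q_1)$. The triangle inequality and Cauchy–Schwarz give $W_2(Q_0,Q_1)\le\lim\Gamma(v_j)$, a contradiction.

In Corollary 2, the upper bound is (13). The supremum is at least the norm of the error in the sample mean difference. The square of that norm has mean tending to $\gamma_0a_0^2+\gamma_1a_1^2$ and variance $O(1/p)$. ∎

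## D Proofs of Theorems 2 and 3

### D.1 A projection with prescribed spreads

**Lemma 6.** *Let the vectors $z_i$ be as in Theorem 2, and let $b>0$ satisfy $\chi(b)<1$. There are random $p\times d$ matrices $U$ such that, in probability:*

*(A) $U^\top U\to I$, and $U^\top y\to0$ for every bounded deterministic sequence $y$;*

*(B) the empirical law of $\rho^sU^\top z_i$ in each group tends weakly to $N(0,b^2I_d)$.*

*If the $z_i$ are Gaussian, we can also arrange that each column $u_j$ has $(u_j\cdot z_i)^2\ge p(1-\chi(b)-o_{\mathbb P}(1))$ for some sample $i$ of group $1$.*

*Proof.* Put $w_s=1-\rho^s/b<1$, and let $w_i$ be the weight of the group of sample $i$. Define
$$\psi(\kappa)=\kappa+\sum_s\frac{w_s\kappa}{\gamma_s(\kappa-w_s)},\qquad\text{so that}\quad\psi'(1)=1-\chi(b)>0.$$
For small $\eta>0$, let $\zeta=\psi(1)+i\eta$. The equation $\psi(\kappa)=\zeta$ has a solution $\kappa=1+i\eta/\psi'(1)+O(\eta^2)$.

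This is its only solution in the upper half-plane. Indeed, taking imaginary parts shows that every such solution has $\sum_sw_s^2/(\gamma_s|\kappa-w_s|^2)<1$. Two distinct solutions would give $\sum_sw_s^2/(\gamma_s(\kappa-w_s)(\kappa'-w_s))=1$, contrary to Cauchy–Schwarz.

Let
$$Z=\Big(\zeta I-\frac1p\sum_iw_iz_iz_i^\top\Big)^{-1},$$
and let $Z_i$ be the same matrix with sample $i$ omitted. Put $m_p=\operatorname{tr}Z/p$ and $q_i=z_i^\top Z_iz_i/p$. Assumption 2 and the rank-one bound $|\operatorname{tr}(Z-Z_i)|\le1/\eta$ give $q_i-m_p\to0$ in probability. Moreover,
$$Zz_i=\frac{Z_iz_i}{1-w_iq_i}.\tag{14}$$
The variables $z_i^\top Zz_i/p$ are bounded in modulus by $|z_i|^2/(p\eta)$, so they are uniformly integrable. Taking the trace of $ZZ^{-1}=I$ therefore yields
$$\zeta m_p=1+\sum_s\frac{w_sm_p}{\gamma_s(1-w_sm_p)}+o_{\mathbb P}(1).$$
Since $\operatorname{Im}(1/m_p)\ge\eta$, uniqueness gives $m_p\to1/\kappa$ in probability.

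The matrix $A=ZZ^*$ is real, positive definite and bounded by $\eta^{-2}$. It satisfies $\operatorname{tr}A/p=|\operatorname{Im}m_p|/\eta$. This tends to $1/(1-\chi(b))$ when $p\to\infty$ and then $\eta\to0$. By (14) and Assumption 2, for $i$ in group $s$,
$$\frac{z_i^\top Az_i}{\operatorname{tr}A}\to\Big|\frac{\kappa}{\kappa-w_s}\Big|^2$$
in probability. The limit tends to $b^2/\rho^{2s}$ as $\eta\to0$.

Set $U=A^{1/2}\Xi/\sqrt{\operatorname{tr}A}$, where $\Xi$ is an independent standard Gaussian $p\times d$ matrix. Part (A) holds because $\|A\|/\operatorname{tr}A\to0$.

Given the data, the vectors $U^\top z_i$ are jointly Gaussian with cross-covariances $(z_i^\top Az_j/\operatorname{tr}A)I_d$. Within a group, the mean square of these coefficients is at most
$$\frac{\|A\|^2}{(\operatorname{tr}A)^2}\Big\|\frac1{n_s}\sum_iz_iz_i^\top\Big\|_F^2=O_{\mathbb P}(1/p).$$
So the empirical characteristic functions concentrate. Letting $\eta\to0$ slowly proves (B).

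In the Gaussian case, omit $d$ samples of group $1$ from $Z$ and use them as the columns $\xi_j$ of $\Xi$. This leaves (A) and (B) intact. Since $\operatorname{tr}A^{1/2}\ge|\operatorname{tr}Z|$,
$$\frac{(u_j\cdot\xi_j)^2}p=\frac{(\operatorname{tr}A^{1/2})^2}{p\operatorname{tr}A}+o_{\mathbb P}(1)\ge\frac{|m_p|^2}{\operatorname{tr}A/p}+o_{\mathbb P}(1)\to1-\chi(b).\qquad∎$$

### D.2 Proof of Theorem 2

For every unit $v$ we have $a_1(v)=\rho a_0(v)$ and $a_0(v)\ge L^{-1/2}$. Suppose that $\Delta(V)\to0$ along some sequence. The two projected population laws would then have a common subsequential limit. By the fourth-moment bound, their variances would have the same limit, which is impossible.

For (B), note that $W_2(Q_0^v,Q_1^v)\ge(\rho-1)a_0(v)$, whereas $\Gamma(v)=a_0(v)\sqrt{\gamma_0+\gamma_1\rho^2}$. The first quantity exceeds the second by a positive constant, uniformly in $v$. Corollary 1(C) then rules out every feasible $V$.

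For (A), choose $b>0$ with $\chi(b)<1$, take $U$ from Lemma 6, and set
$$V=\Sigma^{-1/2}U(U^\top\Sigma^{-1}U)^{-1/2}\in St(p,d).$$
Then $V^\top x_i$ is the image of $\rho^sU^\top z_i+U^\top\Sigma^{-1/2}\mu_s$ under a linear map that is common to both groups and bounded w.h.p. The last term tends to zero, so $\hat\Delta(V)\to0$. ∎

### D.3 Proof of Theorem 3

*Lower bound.* Orthonormalize the matrix $U$ of Lemma 6. This multiplies it by $I+o_{\mathbb P}(1)$, and the result is feasible w.h.p. for every fixed $\tau>0$.

In each column, the samples that were not omitted contribute at least $b^2-o_{\mathbb P}(1)$ to the variance, by weak convergence. The sample mean is bounded, so the distinguished sample contributes at least
$$\frac{\rho^2p(1-\chi(b))}{n_0+n_1}-o_{\mathbb P}(1)\to\gamma\rho^2(1-\chi(b)).$$
The admissible values of $b$ are dense in the domain of (3).

*Upper bound.* Apply Lemma 5 with one type per group, no shifts and $u_s(v)=\rho^sv$. W.h.p., uniformly in $v$,
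$$\sum_s\frac{W_2\big(\hat Q_s^v,N(0,\rho^{2s})\big)^2}{\gamma_s\rho^{2s}}\le1+o(1).\tag{15}$$

It suffices to treat a sequence of samples satisfying (15) and a column $v$ of matrices with $\hat\Delta(V)\to0$. Along a subsequence, both $\hat Q_s^v$ converge weakly to a law $R$ with second moment $b^2$. Their own second moments converge to $b^2+t_s$, for some $t_s\ge0$.

The maximal inner product with a fixed square-integrable law is continuous under weak convergence with bounded second moments. Hence
$$\lim W_2\big(\hat Q_s^v,N(0,\rho^{2s})\big)^2=W_2\big(R,N(0,\rho^{2s})\big)^2+t_s\ge(b-\rho^s)^2+t_s.$$
By (15),
$$\chi(b)+\frac{t_0}{\gamma_0}+\frac{t_1}{\gamma_1\rho^2}\le1.$$
The pooled variance is at most the pooled second moment, which tends to
$$b^2+\gamma\Big(\frac{t_0}{\gamma_0}+\frac{t_1}{\gamma_1}\Big)\le b^2+\gamma\rho^2(1-\chi(b)).$$
Summing over the $d$ columns completes the proof. ∎
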